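\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\EF}{\mathit{EF}}
\newcommand{\Step}{\mathit{step}}
\newcommand{\Reach}{\mathit{reach}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DEN}[1]{\llbracket#1\rrbracket}
\newcommand{\PSPACE}{\textsc{PSpace}}
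\newcommand{\EXPSPACE}{\textsc{ExpSpace}}

\title{EF Model Checking Gap-Order Constraint Systems\\ by Stretching Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gap-order constraint system (GCS) updates finitely many integer variables
under conditions $x-y\ge k$ with $k\ge 0$. Mayr and Totzke showed that model
checking the logic EF over GCS is decidable, and that the states satisfying an
EF formula are effectively gap definable. We give a short proof of their
theorem. Strictly increasing maps that fix the constants send runs to runs, so
by Dickson's Lemma every GCS has finite diameter. The theorem then follows by
eliminating quantifiers. A separate argument bounds the diameter by a double
exponential, which lowers the Ackermannian upper bound for the problem to
\EXPSPACE.
\end{abstract}

\section{Introduction}

The undecidability results for counter machines depend on the ability to change
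a counter by exactly one. Gap-order constraint systems (GCS) give up this
ability. A step can require that one value exceeds another by at least $k$, for
some $k\ge 0$, but it cannot in general prescribe an exact nonzero difference.
These systems have infinitely many states and infinite branching, and yet many
of their properties can be verified automatically.

\paragraph{Previous work.}
\v{C}er\={a}ns \cite{Cer1994} proved that CTL model checking is undecidable
already for integral relational automata, a subclass of GCS. Bozzelli and
Pinchinat \cite{BP2014} proved \PSPACE-completeness over GCS for an existential
fragment of CTL*. Mayr and Totzke \cite{MT2016} considered two fragments of CTL
with unrestricted negation. They showed that EG is undecidable and, as their
main result, that EF is decidable and defines only effectively gap definable
sets \cite[Theorem~5.11]{MT2016}. For EF they gave a \PSPACE\ lower bound and
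an Ackermannian upper bound.

Their proof represents sets of states by weighted \emph{monotonicity graphs},
with operations for closure, projection, intersection and composition. For each
occurrence of $\EF$ it explores a tree of such graphs backwards from the target
set, and prunes it with a covering order. Negation creates negative weights, so
the proof must also bound these weights throughout the search before Dickson's
Lemma can be applied.

The other closely related results concern Datalog. Revesz \cite{Rev1993} used a
calculus of gap graphs to evaluate Datalog programs with gap-order constraints
in closed form. Grohe and Schwandtner \cite[Theorem~7.2]{GS2009} showed that
every Datalog program reaches its fixed point on linear orders in a bounded
number of stages, by describing the stages with sets of distance types.
Reachability in a GCS can be written as a Datalog program with gap-order
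constraints. Its definability and the finiteness of the diameter are therefore
implicit in this line of work, and we do not claim them as new facts.

\paragraph{Our contribution.}
We prove the EF theorem of Mayr and Totzke in full, in about a page, assuming
only Dickson's Lemma. Two changes account for the simplification.

First, we bound the length of shortest runs between \emph{pairs} of states. This
is done once for the system and does not involve the formula, so negation plays
no part in the termination argument.

Second, we apply Dickson's Lemma to the endpoints of concrete runs, and carry a
whole run from one pair of endpoints to another by a single increasing map.
Unlike the arguments in \cite{MT2016,Rev1993,GS2009}, this needs no graphs or
types that describe the stages of a computation, and no invariant on their
weights. Comparing states by the sizes of their gaps is an idea from the study
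of relational automata \cite{Cer1994,ACJT2000}. The only symbolic operation left
is the textbook elimination of a variable between lower and upper bounds.

Section~\ref{sec:bound}, which the proof does not use, adds an explicit bound on
the diameter and deduces that EF model checking of GCS is in \EXPSPACE. We know
of no earlier elementary bound for this problem.

\section{Gap-Order Constraint Systems}

We use the model of \cite{MT2016}. Let $\Var$ be a finite nonempty set of
variables and $\Const\subseteq\Z$ a finite set of constants. A \emph{valuation}
is a map $\nu:\Var\to\Z$. By convention, $\nu(c)=c$ for every constant $c$.

\begin{definition}[Gap Formulae]
A \emph{gap clause} has the form $x-y\ge k$, where each of $x,y$ is a variable or
an element of $\Const$, and the \emph{offset} $k$ is an integer. It is
\emph{positive} if $k\ge 0$. \emph{Gap formulae} are built from gap clauses and
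$\mathit{true}$ with boolean connectives, and the sets and relations they define
are \emph{gap definable}. \emph{First-order gap formulae} may in addition
quantify over integers.
\end{definition}

We write $x=y$ for $(x-y\ge0)\land(y-x\ge0)$. A step is described with the help
of a disjoint copy $\Var'=\{x'\mid x\in\Var\}$ of the variables. For valuations
$\nu,\mu$, the map $\nu\oplus\mu:\Var\cup\Var'\cup\Const\to\Z$ sends $x$ to
$\nu(x)$, $x'$ to $\mu(x)$, and each constant to itself.

\begin{definition}
A \emph{gap-order constraint system} $\G=(\Var,\Const,\Act,\Delta,\lambda)$ has
a finite set $\Act$ of actions, a finite set $\Delta$ of \emph{constraints}, and
a labeling $\lambda:\Delta\to\Act$. Each constraint is a finite conjunction of
positive gap clauses with variables in $\Var\cup\Var'$. The states of $\G$ are
the valuations, and there is a \emph{step} $\nu\xrightarrow{a}\mu$ if
$\nu\oplus\mu$ satisfies a constraint labeled $a$.
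\end{definition}

A \emph{run} of length $\ell\ge0$ is a sequence of steps
$\nu_0\to\nu_1\to\dots\to\nu_\ell$ with arbitrary labels. We write
$\nu\to^*\mu$ if some run leads from $\nu$ to $\mu$, and $\dist(\nu,\mu)$ for the
least length of such a run, or $\infty$ if there is none. The \emph{diameter} of
$\G$ is the supremum of the finite values of $\dist$.

\begin{example}
The system with one variable and the single constraint $x-x'\ge1$ has
arbitrarily long runs. Its diameter is $1$, since any decrease can be made in one
step. Adding the clause $x'-x\ge-1$, which is not positive, would force exact
decrements and make the diameter infinite.
\end{example}

\section{The Logic EF for GCS}

EF formulae are generated by the grammar
\[
\psi ::= \C \mid \mathit{true} \mid \lnot\psi \mid \psi\land\psi
\mid \langle a\rangle\psi \mid \EF\psi ,
\]
where $a\in\Act$ and $\C$ is a gap clause over $\Var$ and $\Const$, not
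necessarily positive. Clauses and boolean connectives have their usual meaning,
and
\begin{align*}
\nu\models\langle a\rangle\psi &\iff
  \mu\models\psi\text{ for some $\mu$ with }\nu\xrightarrow{a}\mu,\\
\nu\models\EF\psi &\iff
  \mu\models\psi\text{ for some $\mu$ with }\nu\to^*\mu .
\end{align*}
Let $\DEN{\psi}=\{\nu\mid\nu\models\psi\}$. The \emph{model checking problem}
asks, given $\G$, $\nu$ and $\psi$, whether $\nu\in\DEN{\psi}$.

\section{Decidability of EF Model Checking}

We use Dickson's Lemma \cite{Dic1913}: for every infinite sequence
$v_0,v_1,\dots$ in $\N^r$ there are indices $i<j$ such that $v_i\le v_j$ in every
component.

\begin{lemma}\label{lem:diameter}
Every GCS has finite diameter.
\end{lemma}

\begin{proof}
Call $f:\Z\to\Z$ a \emph{stretch} if it is strictly increasing and fixes every
constant. If $p-q\ge k\ge0$, then $f(p)-f(q)\ge p-q\ge k$. So a stretch preserves
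positive clauses, and applying it to all values in a run gives a run again. Hence
\begin{equation}\label{eq:stretch}
\dist(f\circ\nu,\,f\circ\mu)\le\dist(\nu,\mu).
\end{equation}

Suppose that there are pairs $(\nu_n,\mu_n)_{n\in\N}$ whose distances are finite
and strictly increasing. Let $u_n=\nu_n\oplus\mu_n$, and let $x,y$ range over
$\Var\cup\Var'\cup\Const$. Dickson's Lemma, applied to the vectors
$\bigl(\max\{0,\,u_n(x)-u_n(y)+1\}\bigr)_{x,y}$, gives $i<j$ such that for all
$x,y$,
\[
u_i(x)\ge u_i(y)\quad\Longrightarrow\quad u_j(x)-u_j(y)\ \ge\ u_i(x)-u_i(y).
\]
In other words, the displacement $u_j(x)-u_i(x)$ is a nondecreasing function of
the value $u_i(x)$. Extend this function from the finitely many values of $u_i$
to a nondecreasing $\delta:\Z\to\Z$, and let $f(p)=p+\delta(p)$. Then $f$ is
strictly increasing and $f\circ u_i=u_j$. In particular $f$ fixes the constants,
so it is a stretch. Now \eqref{eq:stretch} gives
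$\dist(\nu_j,\mu_j)\le\dist(\nu_i,\mu_i)$, a contradiction.
\end{proof}

The second lemma is Fourier--Motzkin elimination. It is well known in this
setting (cf.\ \cite{Rev1993}), and we include the proof.

\begin{lemma}\label{lem:qe}
From a first-order gap formula one can compute an equivalent gap formula over
its free variables and $\Const$. In particular, equivalence of first-order gap
formulae is decidable.
\end{lemma}

\begin{proof}
It suffices to remove the quantifier from $\exists z\,\varphi$, where $\varphi$
is a gap formula. The negation of $x-y\ge k$ is $y-x\ge1-k$, and $\exists$
distributes over $\lor$, so we may assume that $\varphi$ is a conjunction of
clauses. Replace clauses $z-z\ge k$ by their truth values, and move the conjuncts
without $z$ outside the quantifier. For the rest,
\begin{equation}\label{eq:fm}
\exists z\Bigl(\bigwedge_i z-x_i\ge k_i\ \land\ \bigwedge_j y_j-z\ge l_j\Bigr)
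\iff \bigwedge_{i,j}\ y_j-x_i\ge k_i+l_j ,
\end{equation}
because both sides say that no lower bound $x_i+k_i$ exceeds an upper bound
$y_j-l_j$. Finally, the equivalence of two formulae is expressed by a sentence,
which elimination reduces to comparisons of integers.
\end{proof}

The main result follows from these two lemmas.

\begin{theorem}[Mayr and Totzke]\label{thm:main}
Given a GCS and an EF formula $\psi$, one can compute a gap formula that defines
$\DEN{\psi}$. Hence EF model checking of GCS is decidable.
\end{theorem}

\begin{proof}
Let $\vec x$ list the variables. Let $\Step_a(\vec x,\vec x')$ be the disjunction
of the constraints labeled $a$, and $\Step$ the disjunction of all constraints.
The relation $\dist\le n$ is defined by $\rho_n$, where
\[
\rho_0:=(\vec x=\vec x'),\qquad
\rho_{n+1}:=\rho_n\lor
\exists\vec y\,\bigl(\rho_n(\vec x,\vec y)\land\Step(\vec y,\vec x')\bigr).
\]
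Some $\rho_n$ is equivalent to $\rho_{n+1}$ by Lemma~\ref{lem:diameter}, and we
can find the first one by Lemma~\ref{lem:qe}. Call it $\Reach$. By the recursion
it is equivalent to all later members of the sequence, so it defines $\to^*$.

Now rewrite $\psi$ from the inside out, replacing
\[
\langle a\rangle\varphi\ \text{ by }\
\exists\vec y\,\bigl(\Step_a(\vec x,\vec y)\land\varphi(\vec y)\bigr)
\qquad\text{and}\qquad
\EF\varphi\ \text{ by }\
\exists\vec y\,\bigl(\Reach(\vec x,\vec y)\land\varphi(\vec y)\bigr),
\]
with fresh variables $\vec y$. The result is a first-order gap formula that
defines $\DEN{\psi}$. Lemma~\ref{lem:qe} turns it into a gap formula, which can
be evaluated at any given valuation.
\end{proof}

\begin{remark}
The proof above puts no bound on the negative offsets that arise. The proof in
\cite{MT2016} does need one. It uses Lemma~5.4(4) of that paper, which says that
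taking predecessors under a positive constraint does not increase the
\emph{degree}, the largest absolute value of a negative offset. This is not
correct as stated. Under the constraint $x'=x\land y'=z'\land w'=w$, the
predecessors of $(x-y\ge-1)\land(z-w\ge-1)$ are given by $x-w\ge-2$, so the
degree rises from $1$ to $2$. Our proof shows that the theorem is unaffected.
\end{remark}

\subsection{An exponential space upper bound}\label{sec:bound}

The proof of Theorem~\ref{thm:main} is complete. As a supplement, we make
Lemma~\ref{lem:diameter} quantitative. We follow the pattern of Rackoff's bound
for vector addition systems \cite{Rac1978}: small gaps are tracked exactly, and
large gaps leave enough room for any short run. Treating large gaps as if they
were dense is in the spirit of \cite{ST2011}.

Let $d=|\Var|$ and $m=2d+|\Const|$, and let $K\ge1$ bound the offsets in
$\Delta$. For a finite nonempty set $A\subseteq\Z$, put $T(A)=(2|A|+2d)^d$. A
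\emph{hole} of $A$ is a maximal interval of $\Q$ that avoids $A$ and contains an
integer. A hole is \emph{narrow} if it is a bounded interval $(a,b)$ with
$b-a<Kd\,T(A)$.

\begin{lemma}\label{lem:holes}
Let $\nu\to^*\mu$. If a finite set $A\subseteq\Z$ contains $\Const$ and all
values of $\nu$ and $\mu$, and has no narrow hole, then $\dist(\nu,\mu)<T(A)$.
\end{lemma}

\begin{proof}
Let $L$ be the union of $A$ and its holes, so that $\Z\subseteq L\subseteq\Q$.
Define \emph{$L$-runs} like runs, but with values in $L$, and with $p-q\ge k$
read as ``more than $k$ elements $r\in L$ satisfy $q\le r\le p$''. Every run is
an $L$-run, so there is a shortest $L$-run $\nu_0,\dots,\nu_\ell$ from $\nu$ to
$\mu$.

The \emph{type} of a valuation records how the values of the variables compare
with each other and with the elements of $A$. If we place the variables one at a
time, each has fewer than $2|A|+2d$ possible positions, so there are at most
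$T(A)$ types. Suppose that $\nu_i$ and $\nu_j$ have the same type, with $i<j$.
Then some increasing bijection $h:L\to L$, piecewise linear on each hole, fixes
$A$ pointwise and satisfies $h\circ\nu_j=\nu_i$. It preserves $L$-runs and fixes
$\mu$, so $\nu_0,\dots,\nu_i,h\circ\nu_{j+1},\dots,h\circ\nu_\ell$ is a shorter
$L$-run from $\nu$ to $\mu$, which is impossible. Hence $\ell<T(A)$, and the
$L$-run uses fewer than $d\,T(A)$ values outside $A$.

Since no hole is narrow, we can move these values to integers in their own holes,
keeping their order, so that they are at least $K$ away from each other and from
the ends of the hole. Let $g$ be this map, extended by the identity on $A$. We
check that it turns the $L$-run into a run from $\nu$ to $\mu$. Let $p,q$ be in
the domain of $g$, and let $p-q\ge k$ hold in $L$, where $0\le k\le K$. If $p=q$,
then $k=0$. If $q<p$ and $[q,p]$ meets no hole, then $[q,p]\cap L\subseteq A$, so
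$g(p)-g(q)=p-q\ge k$. If $q<p$ and $[q,p]$ meets a hole, then it contains two
distinct points of the domain of $g$ that lie in the closure of that hole, so
$g(p)-g(q)\ge K\ge k$.
\end{proof}

\begin{proposition}\label{prop:bound}
The diameter of a GCS is at most $\bigl(2K(m+d)\bigr)^{(d+1)^m}$.
\end{proposition}

\begin{proof}
Let $\nu\to^*\mu$. Start with the set $A$ of constants and values of $\nu$ and
$\mu$, so that $|A|\le m$. While $A$ has a narrow hole, add all integers of that
hole to $A$. Each round removes one bounded hole and leaves the other holes
unchanged, so there are at most $m-1$ rounds. One round raises $s=2K(|A|+d)$ to
at most
\[
s+2K^2d\,(s/K)^d\ \le\ (1+2Kd)\,s^d\ \le\ s^{d+1}.
\]
Initially $s\le2K(m+d)$, and at the end $\dist(\nu,\mu)<T(A)\le s^d$ by
Lemma~\ref{lem:holes}.
\end{proof}

The complexity bound now follows by two standard devices, repeated squaring
\cite{SM1973} and bounding the range of quantifiers \cite{FR1979}.

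\begin{corollary}
EF model checking of GCS, with numbers written in binary, is in \EXPSPACE.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:bound} the diameter is at most $2^e$, where
$e=(d+1)^m\lceil\log_2(2K(m+d))\rceil$ is at most exponential in the input size.
Let $\theta_0=\rho_1$ and
\[
\theta_{i+1}(\vec x,\vec x'):=\exists\vec y\,\forall\vec u\,\forall\vec v\,
\Bigl(\bigl((\vec u,\vec v)=(\vec x,\vec y)\lor
(\vec u,\vec v)=(\vec y,\vec x')\bigr)\Rightarrow\theta_i(\vec u,\vec v)\Bigr).
\]
Then $\theta_i$ defines $\dist\le2^i$, so $\theta_e$ can serve as $\Reach$ in the
proof of Theorem~\ref{thm:main}. This gives a first-order gap formula for
$\DEN{\psi}$. Let $N$ be its length plus that of the input, which is at most
exponential. We evaluate the formula in space polynomial in $N$.

Give a clause with offset $k$ the weight $\max\{k,1-k\}$. Negating a clause
preserves its weight, and \eqref{eq:fm} at most doubles the largest weight. So
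every subformula is equivalent to a gap formula with weights at most $W=4^N$.
Suppose that the constants and the values of all free variables other than $z$
lie in $[-B,B]$. Then such a formula has the same truth value for all $z\ge B+W$,
and likewise for all $z\le-B-W$. A quantifier over $z$ can thus be restricted to
$[-B-W,B+W]$. Starting from $B=W$, a recursive exhaustive search stores $O(N)$
integers of absolute value at most $(N+1)W$.
\end{proof}

\section{Applications}

The proof of Theorem~\ref{thm:main} uses only that the modalities of EF have
first-order definitions in terms of steps and reachability. It therefore also
gives the following.

\begin{corollary}\label{cor:fo}
Given finitely many GCS over the same variables and constants, every relation
that is first-order definable from gap clauses and their step and reachability
relations is effectively gap definable.
\end{corollary}

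\begin{proof}
Substitute the formulae $\Step_a$ and $\Reach$ of each system, and apply
Lemma~\ref{lem:qe}.
\end{proof}

This covers the past versions of $\langle a\rangle$ and $\EF$. It also covers
reachability by steps that use only certain actions, or that obey an additional
positive constraint, since these are the steps of another GCS. In particular,
for a silent action $\tau$, the \emph{weak steps} $(\xrightarrow{\tau})^*$ and
$(\xrightarrow{\tau})^*\xrightarrow{a}(\xrightarrow{\tau})^*$, $a\ne\tau$, are
effectively gap definable.

We thus recover the application to equivalence checking in \cite{MT2016}. For a
state $s$ of a finite transition system over $\Act$, one can construct a formula
from $\mathit{true}$, boolean connectives, $\EF$ and next-state modalities for
weak steps that holds, in any transition system over $\Act$, at exactly the states
weakly bisimilar to $s$ \cite{JKM1998}. By Corollary~\ref{cor:fo}, the states of
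a GCS that are weakly bisimilar to $s$ form an effectively gap definable set.
Strong bisimilarity is the case in which no step is silent.

\section{Conclusion and Open Questions}

EF model checking of GCS is decidable because runs can be stretched. This bounds
the diameter, and so makes reachability first-order definable. The argument
allows arbitrary gap formulae at the two ends of a run, but only positive
conditions along it. This agrees with the undecidability of EG \cite{MT2016},
where negated conditions are imposed on every state of a run.

The problem lies between the \PSPACE\ lower bound of \cite{MT2016} and the
\EXPSPACE\ upper bound shown here. We leave open its exact complexity, and
whether the diameter of a GCS can really be doubly exponential.

\end{document}
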